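# Learning Rates for Support Vector Regression and Quantile Regression by a Convexity Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the learning rates of Xiang, Hu, and Zhou for kernel regularization with the $\epsilon$-insensitive pinball loss. The sample error is estimated on one finite net of one ball, and convexity shows that the output function lies in this ball. No iteration, peeling, chaining, or concentration theorem for suprema is needed: the probabilistic tools are Markov's inequality and the union bound. The comparison, variance, and approximation estimates are proved as well. The resulting bound has an explicit constant and a power index at least as large as the original one.

## 1. Introduction and Motivation

This paper is about the error analysis of a kernel algorithm that covers both *support vector regression* and *quantile regression*. Its learning rates were obtained by Xiang, Hu, and Zhou [1], and we show that they follow from a much more elementary argument.

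Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. With $\kappa=\sup_x\sqrt{K(x,x)}$, the reproducing property gives $|f(x)|\le\kappa\|f\|_K$. Let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ and conditional distributions $\rho(\cdot\mid x)$. For $0<\tau<1$, the *quantile regression function* $f_{\rho,\tau}$ assigns to $x$ a number $v$ such that

$$\rho(y\le v\mid x)\ge\tau,\qquad \rho(y\ge v\mid x)\ge1-\tau. \tag{1.1}$$

For $\epsilon\ge0$, the *$\epsilon$-insensitive pinball loss* is

$$\psi_\tau^\epsilon(u)=\max\{(1-\tau)(u-\epsilon),\ -\tau(u+\epsilon),\ 0\}, \tag{1.2}$$

and $\psi_\tau=\psi^0_\tau$ is the usual pinball loss. Given $\lambda>0$ and a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ of independent draws from $\rho$, the algorithm returns

$$f_{\mathbf z}^{(\epsilon)}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^\epsilon(f(x_i)-y_i)+\lambda\|f\|_K^2\Big\}. \tag{1.3}$$

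The case $\tau=1/2$ is support vector regression [2] with parameter $2\lambda$. The case $\epsilon=0$ is the kernel form of quantile regression [3].

The difficulty in analyzing (1.3) is to find a small ball that contains $f_{\mathbf z}^{(\epsilon)}$. In [1], one starts from the crude radius $\lambda^{-1/2}$ and shrinks it repeatedly. Our aim is to prove the main theorem of [1] by working with the final radius from the start.

## 2. Main Results on Learning Rates

As in [1], every $\rho(\cdot\mid x)$ is assumed to be supported on $[-1,1]$. Hence $|f_{\rho,\tau}|\le1$, and the output function is truncated by the following operator from [4].

**Definition 2.1.** The *projection* of $f:X\to\mathbb R$ is $\pi(f)=\max\{-1,\min\{f,1\}\}$.

We write $\|\cdot\|_{L^p}$ for the norm of $L^p_{\rho_X}$, which is a quasi-norm when $p<1$. Ratios such as $p/(p+1)$ are read as $1$ when $p=\infty$.

### 2.1. Assumptions and Rates for Smooth Kernels

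We use the three assumptions of [1]. The first is the noise condition of Steinwart and Christmann [5].

**Definition 2.2.** Let $p\in(0,\infty]$ and $q\in(1,\infty)$. The measure $\rho$ has a *$\tau$-quantile of $p$-average type $q$* if each $x\in X$ admits a number $v$ satisfying (1.1) and constants $a_x\in(0,2]$, $b_x>0$ with

$$\min\big\{\rho((v-u,v)\mid x),\ \rho((v,v+u)\mid x)\big\}\ge b_xu^{q-1},\qquad 0\le u\le a_x, \tag{2.1}$$

and if the function $\omega(x)=(b_xa_x^{q-1})^{-1}$ belongs to $L^p_{\rho_X}$.

Under (2.1) the quantile is unique, so $v=f_{\rho,\tau}(x)$. We put

$$p^*=\frac{pq}{p+1},\qquad \theta=\min\Big\{\frac2q,\frac p{p+1}\Big\}\in(0,1]. \tag{2.2}$$

The second assumption concerns approximation. Let $L_Kg=\int_XK(\cdot,u)g(u)\,d\rho_X(u)$, a compact positive operator on $L^2_{\rho_X}$. We require

$$f_{\rho,\tau}=L_K^r g_{\rho,\tau}\quad\text{with } 0<r\le\tfrac12,\quad G:=\|g_{\rho,\tau}\|_{L^2}<\infty. \tag{2.3}$$

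The third assumption concerns the capacity of the balls $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. Let $\mathcal N(S,u)$ be the least number of balls of radius $u$ in $C(X)$ that cover $S$. We require, for some $s>0$ and $C_s>0$,

$$\log\mathcal N(B_1,u)\le C_su^{-s},\qquad u>0. \tag{2.4}$$

For a $C^\infty$ kernel on a Euclidean cube, for example, (2.4) holds for every $s>0$ [6]. We first state the rate in this situation, which corresponds to [1, Theorem 2.3].

**Theorem 2.3.** *Suppose that (2.4) holds for every $s>0$, that $f_{\rho,\tau}\in\mathcal H_K$, and that $\rho$ has a $\tau$-quantile of $p$-average type $2$. Let $\lambda=m^{-(p+1)/(p+2)}$, $0\le\epsilon\le\lambda$, and $\eta>0$. For $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi(f_{\mathbf z}^{(\epsilon)})-f_{\rho,\tau}\|_{L^{p^*}}\le\widetilde C\,\sqrt{\log\frac3\delta}\;m^{\eta-\frac{p+1}{2(p+2)}}, \tag{2.5}$$

*where $\widetilde C$ depends on neither $m$ nor $\delta$.*

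### 2.2. General Learning Rates

The following is our main result. All three theorems of this section are proved in Section 5.

**Theorem 2.4.** *Suppose that (2.3) and (2.4) hold and that $\rho$ has a $\tau$-quantile of $p$-average type $q$. Let $\lambda=m^{-\alpha}$ with $0<\alpha\le1$ and $\alpha s<2$, let $0\le\epsilon\le\lambda^{r/(1-r)}$, and put*

$$\gamma=\min\Big\{\frac{\alpha r}{1-r},\ \frac{2-\alpha s}{4+s-2\theta}\Big\}. \tag{2.6}$$

*For $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi(f_{\mathbf z}^{(\epsilon)})-f_{\rho,\tau}\|_{L^{p^*}}\le\Big(7cA\,\log\frac3\delta\;m^{-\gamma}\Big)^{1/q}. \tag{2.7}$$

*The constants $c$ and $A$, given in Lemma 3.1 and (5.1), do not depend on $m$, $\delta$, $\alpha$, or $\epsilon$.*

It contains the main theorem of [1].

**Theorem 2.5** ([1, Theorem 2.5]). *Let $\rho$ and $K$ be as in Theorem 2.4, and write $a=2+s-\theta$. Let $\lambda=m^{-\alpha}$ and $\epsilon=m^{-\beta}$, and suppose that*

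$$0<\alpha\le1,\quad \alpha<\frac{2+s}{sa},\quad \frac{\alpha r}{1-r}\le\beta\le\infty,\quad 0<\eta<\frac{(1+s)(2+2s-s\alpha a)}{sa(2+s)}. \tag{2.8}$$

*For $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi(f_{\mathbf z}^{(\epsilon)})-f_{\rho,\tau}\|_{L^{p^*}}\le\widetilde C\,\log\frac3\delta\;m^{-\vartheta}, \tag{2.9}$$

*where $\widetilde C$ does not depend on $m$, $\delta$, or $\eta$, and*

$$\vartheta=\frac1q\min\Big\{\frac{\alpha r}{1-r},\ \ \frac1a-\frac{s(\alpha a-1)}{a(2+s)}-\frac{s\eta}{1+s},\ \ \frac1a-\frac{s\alpha(1-2r)}{(1+s)(2-2r)},\ \ \frac1a-\frac s{1+s}\Big(\frac\alpha2-\frac1{2(2-\theta)}\Big)\Big\}. \tag{2.10}$$

In [1], the right side of (2.9) carries an extra factor $(\log(3/\eta))^2$ produced by the iteration. This factor exceeds $1$ for $0<\eta<1$, the range treated in [1, Lemma 5.1]. For any other $\eta\ne3$ it is a positive constant and can be absorbed into $\widetilde C$. (At $\eta=3$ it vanishes, so that value must be excluded from the printed statement.) Thus (2.9) gives the theorem of [1] at full strength.

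### 2.3. Comparison with Earlier Proofs

The proof in [1] splits the sample error into three parts. It applies Bernstein's inequality to two of them and a uniform ratio inequality to the third, and then estimates the root of an auxiliary equation. The resulting bound is iterated over a sequence of radii, following [7, 8]. The comparison inequality, the variance bound, and the basic approximation estimate are quoted from other papers.

Iteration can also be avoided through the oracle inequalities for clipped minimizers of Steinwart, Hush, and Scovel [9]. These are developed in [10, Chapter 7] and applied to the pinball loss in [5]; see [11] for recent inequalities covering a wider class of algorithms. The proof in [10] combines Talagrand's inequality, peeling, symmetrization, and chaining. Its entropy assumption corresponds to $s<2$, and in that range it gives a sharper capacity term than either [1] or (2.7). We make no claim to improve those rates.

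Replacing peeling by convexity is an idea we take from van de Geer [12, 13]; see in particular [13, Lemma 4.2]. It is developed for Lipschitz losses by Chinot [14], including kernel methods, and by Chinot, Lecué, and Lerasle [15]. The fast rates for penalized minimizers in [13–15] are obtained by localizing in both the $L^2$ distance and the penalty. They use a margin condition on the unprojected functions together with concentration of suprema.

Here the variance bound is available for $\pi(f)$, and the empirical error of $\pi(f)$ is not convex in $f$. We therefore apply convexity to the unprojected objective, and only in order to control $\|f\|_K$. What remains is a one-sided estimate on a fixed ball, for which one finite net suffices. This reduction is the contribution of the paper. The supporting estimates are known in substance, and we credit them where they are proved. Sections 3–5 assume no result from the papers just discussed.

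## 3. Insensitive Relation and Localization by Convexity

For a bounded measurable function $f$ on $X$, define the excess loss, its mean, and its empirical mean by

$$h_f(x,y)=\psi_\tau(f(x)-y)-\psi_\tau(f_{\rho,\tau}(x)-y),\qquad \Delta(f)=\mathbf Eh_f,\qquad \Delta_{\mathbf z}(f)=\frac1m\sum_{i=1}^mh_f(x_i,y_i).$$

The loss $\psi_\tau$ is convex, $1$-Lipschitz, and minimal at $0$. Therefore

$$|h_f-h_g|\le|f-g|,\qquad |h_f|\le|f-f_{\rho,\tau}|,\qquad h_{\pi(f)}\le h_f\ \text{ for }|y|\le1. \tag{3.1}$$

We discard the null set of samples in which some $|y_i|>1$.

The noise condition enters through two inequalities of Steinwart and Christmann [5, Theorems 2.7 and 2.8]. The proof below is a condensed form of their argument.

**Lemma 3.1.** *Let $\rho$ have a $\tau$-quantile of $p$-average type $q$, and put $c=q2^{q-1}\|\omega\|_{L^p}$ and $V=4(1+c)$. For every measurable $f:X\to[-1,1]$,*

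$$\|f-f_{\rho,\tau}\|_{L^{p^*}}^q\le c\,\Delta(f),\qquad \mathbf Eh_f^2\le V\Delta(f)^\theta. \tag{3.2}$$

*In particular, $\Delta(f)\ge0$.*

*Proof.* Let $d=|f-f_{\rho,\tau}|\le2$ and $H(x)=\int h_f(x,y)\,d\rho(y\mid x)$. Fix $x$, write $v=f_{\rho,\tau}(x)$, and suppose $f(x)\ge v$. The right derivative of $u\mapsto\psi_\tau(v+u-y)$ is $\mathbf 1_{\{y\le v+u\}}-\tau$. By Fubini's theorem, (1.1), and (2.1),

$$H(x)=\int_0^{d(x)}\big[\rho(y\le v+u\mid x)-\tau\big]du\ \ge\int_0^{d(x)}\rho((v,v+u)\mid x)\,du\ \ge\int_0^{d(x)}b_x\Big(\frac{a_xu}2\Big)^{q-1}du.$$

The last step uses $a_xu/2\le\min\{u,a_x\}$. If $f(x)<v$, the first integrand is instead $\rho(y\ge v-u\mid x)-(1-\tau)\ge\rho((v-u,v)\mid x)$, and the same lower bound follows.

Thus $d^q\le q2^{q-1}\omega H$ on $X$. Hölder's inequality with $\frac{p+1}p=\frac1p+1$ gives

$$\|d\|_{L^{p^*}}^q=\|d^q\|_{L^{p/(p+1)}}\le c\,\|H\|_{L^1}=c\,\Delta(f).$$

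Since $q\theta=\min\{2,p^*\}$ and $d\le2$, we also have

$$\mathbf Eh_f^2\le\mathbf Ed^2\le4\,\mathbf Ed^{q\theta}\le4\|d\|_{L^{p^*}}^{q\theta}\le4c^\theta\Delta(f)^\theta\le V\Delta(f)^\theta.\qquad\square$$

Now consider the convex functional

$$\Phi(f)=\Delta_{\mathbf z}(f)+\lambda\|f\|_K^2,\qquad f\in\mathcal H_K.$$

From (1.2) we read off the insensitive relation $\psi_\tau-\epsilon\le\psi_\tau^\epsilon\le\psi_\tau$ used in [1, 16]. Together with (1.3), it gives

$$\Phi(f_{\mathbf z}^{(\epsilon)})\le\Phi(f)+\epsilon,\qquad f\in\mathcal H_K. \tag{3.3}$$

The next lemma is deterministic. It replaces both the error decomposition and the iteration of [1].

**Lemma 3.2.** *Let $\rho$ be as in Lemma 3.1, let $t>0$, and put $R=2\sqrt{t/\lambda}$. Suppose that*

$$\Phi(f_0)+\epsilon\le t\quad\text{for some }f_0\in B_R, \tag{3.4}$$

$$\Delta(\pi(f))\le2\Delta_{\mathbf z}(f)+5t\quad\text{for all }f\in B_R. \tag{3.5}$$

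*Then $f_{\mathbf z}^{(\epsilon)}\in B_R$ and $\Delta(\pi(f_{\mathbf z}^{(\epsilon)}))\le7t$.*

*Proof.* The set $S=\{f\in\mathcal H_K:\Phi(f)\le t\}$ is convex. By (3.3) and (3.4), it contains $f_0$ and $f_{\mathbf z}^{(\epsilon)}$. By (3.5), every $f\in S\cap B_R$ satisfies

$$\Delta(\pi(f))+2\lambda\|f\|_K^2\le2\Phi(f)+5t\le7t. \tag{3.6}$$

Since $\Delta(\pi(f))\ge0$ and $2\lambda R^2=8t$, no element of $S$ has norm exactly $R$. The segment from $f_0$ to $f_{\mathbf z}^{(\epsilon)}$ lies in $S$ and starts in $B_R$, so it cannot leave $B_R$. Hence (3.6) applies to $f_{\mathbf z}^{(\epsilon)}$. $\square$

We obtain $f_0$ by the classical method of spectral truncation; see [17] for related approximation estimates.

**Proposition 3.3.** *Under (2.3), for each $\lambda>0$ there is an $f_0\in\mathcal H_K$ with*

$$\|f_0-f_{\rho,\tau}\|_{L^1}\le G\lambda^{r/(1-r)},\qquad \lambda\|f_0\|_K^2\le G^2\lambda^{r/(1-r)}. \tag{3.7}$$

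*Proof.* Let $\sigma_i$ be the positive eigenvalues of $L_K$, with $L^2$-orthonormal eigenfunctions $\phi_i=\sigma_i^{-1}L_K\phi_i\in\mathcal H_K$. The reproducing property gives $\langle L_Kg,f\rangle_K=\langle g,f\rangle_{L^2}$. Hence the $\phi_i$ are orthogonal in $\mathcal H_K$, and $\|\phi_i\|_K^2=1/\sigma_i$.

By (2.3), $f_{\rho,\tau}=\sum_i\sigma_i^rg_i\phi_i$ in $L^2_{\rho_X}$, with $\sum_ig_i^2\le G^2$. Put $\mu=\lambda^{1/(1-r)}$ and take the finite sum $f_0=\sum_{\sigma_i>\mu}\sigma_i^rg_i\phi_i$. Then $\|f_0-f_{\rho,\tau}\|_{L^1}\le\|f_0-f_{\rho,\tau}\|_{L^2}\le G\mu^r$. Since $2r\le1$,

$$\lambda\|f_0\|_K^2=\lambda\sum_{\sigma_i>\mu}\sigma_i^{2r-1}g_i^2\le G^2\lambda\mu^{2r-1}=G^2\mu^r.\qquad\square$$

## 4. Estimating Sample Error on One Net

To verify (3.4) and (3.5), we need only the first step of the usual proof of Bernstein's inequality. Let $\xi\le1$ be a bounded measurable function on $Z$. Since $e^u\le1+u+u^2$ for $u\le1$, we have $\mathbf Ee^\xi\le\exp(\mathbf E\xi+\mathbf E\xi^2)$. Apply Markov's inequality to $\exp\sum_i\xi(x_i,y_i)$. For any $L>0$, this shows that with probability at least $1-e^{-L}$,

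$$\frac1m\sum_{i=1}^m\xi(x_i,y_i)\le\mathbf E\xi+\mathbf E\xi^2+\frac Lm. \tag{4.1}$$

We combine (4.1) with a union bound over a net, as is customary for a fixed hypothesis class [10, 17].

**Proposition 4.1.** *Let $\rho$ be as in Lemma 3.1. Fix $f_0\in\mathcal H_K$, $R>0$, $0<t\le1$, and $0<\delta<1$. Suppose that $N=\mathcal N(B_R,t)$ satisfies*

$$4V\log\frac{2N}\delta\le m\,t^{2-\theta}. \tag{4.2}$$

*Then, with confidence $1-\delta$, both (3.5) and the following inequality hold:*

$$\Delta_{\mathbf z}(f_0)\le2\|f_0-f_{\rho,\tau}\|_{L^1}+\frac{1+\kappa\|f_0\|_K}m\log\frac2\delta. \tag{4.3}$$

*Proof.* The function $\xi=|f_0-f_{\rho,\tau}|/(1+\kappa\|f_0\|_K)$ takes values in $[0,1]$, so $\mathbf E\xi^2\le\mathbf E\xi$. By (3.1) and (4.1), inequality (4.3) holds with probability at least $1-\delta/2$.

Next let $f_1,\dots,f_N\in C(X)$ be the centers of a cover of $B_R$ by balls of radius $t$. Put $w=t^{1-\theta}/(2V)$ and $L=\log(2N/\delta)$. For each $g=\pi(f_j)$, the function $\xi=-wh_g$ satisfies $\xi\le2w\le1$. By (4.1) and the union bound, with probability at least $1-\delta/2$, all $N$ functions $g$ satisfy

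$$\Delta(g)-\Delta_{\mathbf z}(g)\le w\,\mathbf Eh_g^2+\frac L{wm}\le\frac12t^{1-\theta}\Delta(g)^\theta+\frac t2\le\frac12\Delta(g)+t.$$

The second step uses (3.2) and (4.2), and the third uses $t^{1-\theta}\Delta(g)^\theta\le t+\Delta(g)$. Thus $\Delta(g)\le2\Delta_{\mathbf z}(g)+2t$.

For any $f\in B_R$, one of these $g$ satisfies $|\pi(f)-g|\le t$ on $X$. By (3.1),

$$\Delta(\pi(f))\le\Delta(g)+t\le2\Delta_{\mathbf z}(g)+3t\le2\Delta_{\mathbf z}(\pi(f))+5t\le2\Delta_{\mathbf z}(f)+5t.$$

This is (3.5). $\square$

## 5. Deriving Convergence Rates without Iteration

It remains to choose $t$.

*Proof of Theorem 2.4.* Put $\ell=\log(3/\delta)>1$ and

$$A=\max\big\{2+(2+\kappa)G+G^2,\ \ 4V(1+2^sC_s)\big\},\qquad t=A\ell m^{-\gamma}. \tag{5.1}$$

By Lemma 3.1, it suffices to show that $\Delta(\pi(f_{\mathbf z}^{(\epsilon)}))\le7t$ with confidence $1-\delta$. The left side never exceeds $2$, so we may assume $t\le1$. Let $R=2\sqrt{t/\lambda}$, and take $f_0$ from Proposition 3.3.

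We first check (4.2). By scaling, $N=\mathcal N(B_1,\sqrt{\lambda t}/2)$. Since $\lambda t\ge m^{-\alpha-\gamma}$, condition (2.4) yields

$$4V\log\frac{2N}\delta\le4V\big(\ell+2^sC_sm^{s(\alpha+\gamma)/2}\big)\le A\ell\,m^{s(\alpha+\gamma)/2}\le A\ell\,m^{1-(2-\theta)\gamma}\le m\,t^{2-\theta}.$$

The third step follows from $\gamma(4+s-2\theta)\le2-\alpha s$. The last uses $A\ell\ge1$ and $2-\theta\ge1$. By Proposition 4.1, (3.5) and (4.3) hold with confidence $1-\delta$.

We now check (3.4) on this event. By (2.6), $\epsilon\le\lambda^{r/(1-r)}\le m^{-\gamma}$. So (3.7) gives $\lambda\|f_0\|_K^2\le G^2m^{-\gamma}\le t$, and $f_0\in B_R$. Since $\gamma\le\alpha\le1$, the same bound gives

$$\|f_0\|_K\le Gm^{(\alpha-\gamma)/2}\le Gm^{1-\gamma}.$$

Inserting these estimates and (3.7) into (4.3), we find

$$\Phi(f_0)+\epsilon\le\big[2G+(1+\kappa G)\ell+G^2+1\big]m^{-\gamma}\le t.$$

Lemma 3.2 now gives $\Delta(\pi(f_{\mathbf z}^{(\epsilon)}))\le7t$. $\square$

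*Proof of Theorem 2.5.* Since $a\ge1+s$, the conditions (2.8) give $\alpha s<(2+s)/(1+s)<2$ and $\epsilon\le\lambda^{r/(1-r)}$. So Theorem 2.4 applies. As $(\log(3/\delta))^{1/q}\le\log(3/\delta)$, we only need to show $\gamma\ge q\vartheta$. The second entry in (2.6) can be written as

$$\Gamma:=\frac{2-\alpha s}{2a-s}=\frac1a-\frac{s(\alpha a-1)}{a(2a-s)},\qquad\text{where }2a-s\ge2+s.$$

If $\alpha a\ge1$, then $\Gamma$ is at least the second entry in (2.10). If $\alpha a<1$, then $\Gamma>1/a>\alpha\ge\alpha r/(1-r)$, which is the first entry in (2.10). In both cases $\gamma=\min\{\alpha r/(1-r),\Gamma\}\ge q\vartheta$. Hence (2.9) holds with $\widetilde C=(7cA)^{1/q}$. $\square$

We finish with the special case stated first.

*Proof of Theorem 2.3.* The proof of Theorem 2.4 uses (2.3) only through (3.7). Here (3.7) holds with $r=1/2$, $f_0=f_{\rho,\tau}$, and $G=\|f_{\rho,\tau}\|_K$. Since $q=2$, we have $\theta=p/(p+1)$ and $\alpha=(p+1)/(p+2)=1/(2-\theta)$. The index $\gamma$ in (2.6) therefore tends to $\alpha$ as $s\to0$. Fix $s\in(0,2)$ so small that $\gamma\ge\alpha-2\eta$. Then (2.7) implies (2.5). $\square$
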